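# The Collapse Horizon of the Bootstrapped Covariate Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

COP-TD learns the ratio between the stationary distributions of two policies by bootstrapping. Gelada and Bellemare (2019) proved that its expected update converges for every discount factor $\hat\gamma$, yet saw their learned ratios fall toward zero as $\hat\gamma\to1$. We prove that the sample-based rule does collapse, and we determine when. With any constant step-size, the tabular ratio tends to zero in probability as $\hat\gamma\to1$ in every irreducible off-policy problem, although its mean tends to the true ratio. Without discounting, any model with an output bias either collapses or becomes unbounded. Our main result is a phase diagram for problems with $n$ states and diffuse transitions. The longest usable horizon $1/(1-\hat\gamma)$ is of order $n$, $n^{p-1+o(1)}$ or $\log n$, with an explicit exponent $p$ and two exact critical step-sizes. In the last phase we find the exact fraction of mass that survives. Finally, we give a rule with the same expected update whose variance is bounded independently of the horizon and the mixing time. Its sample complexity is minimax optimal up to a logarithm, whereas COP-TD loses a factor of the horizon under every step-size schedule.

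## Introduction

An agent that learns off-policy sees states in the wrong proportions. It can correct for this by multiplying importance ratios along its trajectory, but the number of trajectories needed then grows exponentially with the horizon. The covariate shift method of Hallak and Mannor (2017), COP-TD, replaces the product with one learned weight per state, bootstrapped from the weights of preceding states. Learning such weights has become the standard way to avoid the curse of horizon (Liu et al. 2018; Xie, Ma, and Wang 2019).

Gelada and Bellemare (2019) added a discount factor $\hat\gamma$ to COP-TD and applied it to Atari games. In their theory, the learned ratio approaches the true one as $\hat\gamma\to1$. In their experiments it shrank, and the benefit of the correction was lost at $\hat\gamma=0.9999$. They suggested that the ratios tend to collapse to zero, and left the cause open.

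Existing analyses do not address this effect. Gelada and Bellemare study expected updates, and Hallak and Mannor use vanishing step-sizes with a projection. Finite-sample guarantees for ratio estimation, up to the recent work of van der Laan and Kallus (2026), give sufficient conditions for batch estimators to succeed. Emphatic traces are known to have unbounded variance (Sutton, Mahmood, and White 2016; Hallak et al. 2016), but they do not average over visits to a state, and this averaging is what COP-TD relies on.

In this paper we determine how much of the curse of horizon the averaging removes. Each step of bootstrapping costs the relative entropy between the two policies, and averaging recovers the entropy of the averaging weights. When the cost is larger, the curse returns at a rate equal to the difference. When it is smaller, the ratio survives for a horizon polynomial in the number of states, and then collapses. We also show that a change to one term of the update prevents collapse at every horizon.

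Our methods come from the study of multiplicative processes. The entropy criterion has its origin in random cascades (Kahane and Peyrière 1976) and smoothing processes (Holley and Liggett 1981; Durrett and Liggett 1983). We adapt the change of measure of Lyons (1997) and the localization argument of Carmona and Hu (2002) and Comets, Shiga, and Yoshida (2003). The closest statistical result is that of Chatterjee and Diaconis (2018), who identify the sample size of ordinary importance sampling with the exponential of a relative entropy.

## Background

A *problem* consists of a finite MDP with $n$ states, a target policy $\pi$ and a behavior policy $\mu\ne\pi$. We assume that $\mu(a|s)>0$ whenever $\pi(a|s)>0$, and that the state transition matrix $P:=P_\pi$ is irreducible. The stationary distributions $d_\pi$ and $d:=d_\mu$ are then unique and positive. We write

$$\rho(s,a)=\frac{\pi(a|s)}{\mu(a|s)},\qquad B=\max\rho,\qquad c^*=\frac{d_\pi}{d},\qquad K=\frac{\max c^*}{\min c^*}.$$

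The last quantity is the coefficient $K_{\pi,\mu}$ of Gelada and Bellemare. Let $e$ be the vector of ones, $\mathbf 1_s$ the indicator vector of $s$, and $D=\operatorname{diag}(d)$. Let $\langle c,f\rangle=\sum_s d(s)c(s)f(s)$, with norm $\|\cdot\|_d$.

The transitions $(s_t,a_t,s'_t)$ are independent, with $s_t\sim d$ and $a_t\sim\mu(\cdot|s_t)$. Thus $s'_t\sim d$, and $\rho_t:=\rho(s_t,a_t)$ satisfies $\mathbb E[\rho_t\mid s_t]=1$.

### Discounted COP-TD

For a step-size $\alpha\in(0,1)$, the learning rule is

$$c_{t+1}=c_t+\alpha\delta_t\mathbf 1_{s'_t},\qquad \delta_t=\hat\gamma\rho_tc_t(s_t)+1-\hat\gamma-c_t(s'_t).\tag{1}$$

In terms of the COP operator $Y=D^{-1}P^\top D$, the expected update is

$$\mathbb E[c_{t+1}\mid c_t]=c_t+\alpha D\big(\hat\gamma Yc_t+(1-\hat\gamma)e-c_t\big).\tag{2}$$

For $\hat\gamma<1$ we call $H=1/(1-\hat\gamma)$ the *horizon*, and set $w_k=(1-\hat\gamma)\hat\gamma^k$. The fixed point of (2) is $\hat c=\sum_{k\ge0}w_kY^ke$, which tends to $c^*$ as $\hat\gamma\to1$. Since $Y$ is nonnegative and fixes $c^*$,

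$$Y^ke\le c^*/\min c^*\le Ke.\tag{3}$$

**Lemma 1.** *For $\hat\gamma<1$ and any $c_0$, the iterates of (1) converge in distribution to a nonnegative random vector $c_\infty$. Its law does not depend on $c_0$, and $\mathbb Ec_\infty=\hat c$.*

We study $c_\infty$, the ratio held by an agent that has trained for arbitrarily long. Along a sequence of problems and discount factors, we use the following terms.

- COP-TD is **accurate** if $\langle c_\infty-\hat c,f\rangle\to0$ in probability for every sequence of functions with $|f|\le1$. Reweighted averages are then correct, even though individual entries fluctuate.
- COP-TD **collapses** if $\langle c_\infty,e\rangle\to0$ in probability. The correct value of this total mass is $1$.

## The Collapse of the Covariate Shift

### COP-TD with Function Approximation

We begin with a result that holds for any architecture. Consider a differentiable model $c_\theta(s)=b+g_v(s)$ with parameters $\theta=(b,v)$, trained from a fixed initial point by the semi-gradient rule $\theta_{t+1}=\theta_t+\alpha\delta_t\nabla c_{\theta_t}(s'_t)$. Write $c_t=c_{\theta_t}$.

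**Theorem 1.** *Fix any problem and any such model.*

1. *If $\hat\gamma=1$, then almost surely either $c_t\to0$ or the sequence $(b_t,c_t)$ is unbounded.*
2. *Given $0<\varepsilon<R$, let $\tau$ be the first time outside the region $\{|b|\le R,\ \varepsilon\le\|c\|_\infty\le R\}$. There is a constant $C$, depending only on the problem, $\varepsilon$ and $R$, such that $\mathbb E\tau\le C/\alpha^2$ whenever $1-\hat\gamma\le\alpha/C$.*

Gelada and Bellemare found a similar alternative for the projected operator when the features cannot represent $c^*$. Theorem 1 applies even when the model represents $c^*$ exactly and is initialized there. The cause is sampling noise.

### The Collapse Horizon

We now return to the tabular rule. This includes state aggregation, which is tabular COP-TD on the aggregated problem. Comparing problems of different sizes requires a common measure of how off-policy they are.

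**Definition 1.** A family of problems is *regular* if $B$ and $K$ are bounded over it, and there are a constant $C_0$ and a differentiable function $r>0$ with $\mathrm{KL}:=r'(1)>0$ such that

$$C_0^{-1}r(q)^k\le(P_q^ke)(s)\le C_0\,r(q)^k\tag{4}$$

for all problems in the family, all states $s$, all $k\ge0$ and all $q\in[\frac12,3]$. Here

$$P_q(s,s')=\sum_a\mu(a|s)\rho(s,a)^qP(s'|s,a).$$

The family is *diffuse* if also $P(s,s')\le C_0d(s')$ and $d(s')\le C_0/n$ for all $s,s'$.

Condition (4) says that the $q$-th moment of a product of importance ratios grows at rate $r(q)$. There are three basic examples.

- A single problem is regular, by the Perron–Frobenius theorem. Here $r(q)$ is the spectral radius of $P_q$, and $\mathrm{KL}=\sum_sd_\pi(s)\,\mathrm{KL}(\pi(\cdot|s)\,\|\,\mu(\cdot|s))$.
- Splitting every state of a fixed problem into the same number of equally likely copies gives a regular, diffuse family.
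- Fix the number of actions and $\epsilon<1$. Let $\mu$ be uniform and $\pi$ be $\epsilon$-greedy, as in the Atari experiments. Then (4) holds with equality for *any* dynamics, with $r(q)=\mathbb E_\mu\rho^q$. Any such family with bounded $K$ is regular.

Neither regularity nor diffuseness bounds the mixing time.

**Theorem 2.** *In any regular family and for any fixed $\alpha\in(0,1)$, COP-TD collapses if $H/n\to\infty$. In particular, in every fixed problem, $c_\infty\to0$ in probability as $\hat\gamma\to1$, while $\mathbb Ec_\infty\to c^*$.*

Collapse can occur much earlier. Let $h(\alpha)=-\alpha\log\alpha-(1-\alpha)\log(1-\alpha)$ and define

$$\lambda(q)=\frac{\alpha^q\,r(q)}{1-(1-\alpha)^q},\qquad \Delta=\lambda'(1)=\mathrm{KL}-\frac{h(\alpha)}{\alpha}.$$

Rule (1) averages past targets with weights $\alpha(1-\alpha)^j$, and $h(\alpha)/\alpha$ is the entropy of these weights. It decreases from $\infty$ to $0$ on $(0,1)$. Define the critical step-sizes $\alpha_1$ and $\alpha_2$ by

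$$\frac{h(\alpha_1)}{\alpha_1}=\mathrm{KL},\qquad\alpha_2=\frac{2}{1+r(2)}.$$

Thus $\Delta<0$ exactly when $\alpha<\alpha_1$, and $\lambda(2)<1$ exactly when $\alpha<\alpha_2$. By (4), $\log r$ is convex and $r(1)=1$. Hence $\log\lambda$ is strictly convex and $\lambda(1)=1$, which gives $\alpha_2<\alpha_1$.

**Theorem 3.** *Consider problems from a regular, diffuse family with $n\to\infty$. Fix $\alpha$, and let $\hat\gamma<1$ vary arbitrarily with $n$.*

1. *If $\alpha<\alpha_2$, COP-TD is accurate when $H/n\to0$ and collapses when $H/n\to\infty$.*
2. *If $\alpha_2\le\alpha<\alpha_1$, let $p$ be the unique root of $\lambda(p)=1$ in $(1,2]$. For every $\varepsilon>0$, COP-TD is accurate when $H\le n^{p-1-\varepsilon}$ and collapses when $H\ge n^{p-1+\varepsilon}$.*
3. *If $\alpha>\alpha_1$, let $L=(\log n)/\Delta$. For every sequence of functions with $|f|\le1$,*
$$\langle c_\infty,f\rangle-\sum_{k\le L}w_k\langle Y^ke,f\rangle\to0\quad\text{in probability}.$$
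*In particular, $\langle c_\infty,e\rangle-(1-\hat\gamma^{L})\to0$ in probability.*

In the third phase, COP-TD computes the series for $\hat c$ correctly up to term $L$ and loses all later terms. Reaching depth $k$ takes about $\exp(k\Delta)$ table entries. As $\alpha\to1$ this becomes $\exp(k\,\mathrm{KL})$, the sample size of ordinary importance sampling. Bootstrapping therefore subtracts exactly $h(\alpha)/\alpha$ from the exponent in the curse of horizon.

For a deterministic target and a uniform behavior policy over four actions, $r(q)=4^{q-1}$, so $\alpha_2=2/5$ and $\alpha_1=1/2$. The two thresholds are far apart when $\rho$ has a long tail, because $\alpha_1$ is of order $\exp(-\mathrm{KL})$ while $\alpha_2$ is of order $1/r(2)$. A variance calculation finds only $\alpha_2$.

The proofs of collapse do not use diffuseness. The three horizons are therefore upper limits for every regular family, and diffuse problems attain them.

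### Ratio Normalization

One might hope to undo the collapse by rescaling. Above $\alpha_1$ this fails.

**Theorem 4.** *Consider a regular family in which $\max d/\min d$ is bounded, and let $\alpha>\alpha_1$. Run (1) with $\hat\gamma=1$ from $c_0=e$, rescaling after each update so that $\langle c_t,e\rangle=1$. There is a constant $\eta>0$, independent of $n$, such that*

$$\liminf_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\max_s\,d(s)c_t(s)\ge\eta .$$

The target distribution gives every state probability $O(1/n)$. A replay memory prioritized by $c_t$ instead devotes, on average, a constant fraction of its draws to whichever single state has the highest priority.

## A Conservative COP-TD

At $\hat\gamma=1$, rule (1) preserves $\sum_sc(s)$ only in expectation. We can preserve it exactly by taking from $s_t$ the amount that is given to $s'_t$.

**Definition 2.** The *conservative COP-TD* rule is

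$$c_{t+1}=c_t+\alpha\rho_tc_t(s_t)\big(\hat\gamma\mathbf 1_{s'_t}-\mathbf 1_{s_t}\big)+\alpha(1-\hat\gamma)\mathbf 1_{s'_t}.\tag{5}$$

Its expected update is again (2). The underlying estimating equation is that of minimax weight learning with weights $c\rho$ (Uehara, Huang, and Jiang 2020). The change from (1) is the backward counterpart of weighting the whole TD error by $\rho$, a known control variate for value learning (Graves and Ghiassian 2022). Our contribution is the following bound.

**Theorem 5.** *For any problem, any $\hat\gamma\in[0,1]$ and any $\alpha\le1/(6B)$, the iterates of (5) from $c_0=e$ are nonnegative and satisfy, for every $t$,*

$$\operatorname{Cov}(c_t)\preceq4\alpha BK\operatorname{diag}(\mathbb Ec_t),\qquad\mathbb E\|c_t-\mathbb Ec_t\|_d^2\le4\alpha BK^2 .$$

The bound does not involve the horizon, the mixing time or the number of states, and no normalization is needed. It leads to a strict separation between the two rules.

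**Theorem 6.** *Let $\frac12\le\hat\gamma<1$ and $\varepsilon\le1/26$. Consider the number $T$ of transitions needed to obtain $\mathbb E\|c_T-\hat c\|_d^2\le\varepsilon^2$, starting from $c_0=e$.*

1. *In every problem, rule (5) with $\alpha=\varepsilon^2/(8BK^2)$ succeeds once*
$$T\ge\frac{8BK^2H}{\varepsilon^2\min d}\log\frac{2K}{\varepsilon}.$$
2. *Let $n\ge8$ be even. Among problems with uniform $d$ and $B,K\le2$, every estimator needs $\Omega(nH/\varepsilon^2)$ transitions in the worst case.*
3. *On one of these problems, rule (1) needs $\Omega(nH^2/\varepsilon^2)$ transitions, for every deterministic schedule of step-sizes in $[0,1]$.*

## Conclusion

The expected update of COP-TD stops describing the algorithm beyond a horizon set by the step-size, the two policies and the size of the table. We located this horizon for diffuse problems and showed that conserving mass removes the limit.

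Our results assume independent transitions and leave the critical case $\alpha=\alpha_1$ open. They agree qualitatively with the Atari observations, but do not model the target network or the optimizer used there. Rule (5) extends to differentiable models by replacing $\mathbf 1_s$ with $\nabla c_\theta(s)$. At $\hat\gamma=1$ this holds the output bias fixed and so removes the mechanism behind Theorem 1. We have not proved a guarantee for that extension.

## Supplementary Material

We write $\mathcal F_t$ for the history before transition $t$. In the proofs of Theorems 2–4, constants $C$ may depend on the family, on $\alpha$ and on fixed exponents, but not on $n$, $\hat\gamma$ or $k$.

### Proof of Lemma 1

Extend the transitions to all $t\in\mathbb Z$, and call their law $\mathbb P$. For $u<t$, let $N(u,t)$ count the times strictly between $u$ and $t$ whose next state is $s'_u$. Set

$$W(u,t)=\alpha\rho_u(1-\alpha)^{N(u,t)}.$$

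Define *layers* by $x^0_t=e$ and

$$x^k_t(y)=\sum_{u<t:\ s'_u=y}W(u,t)\,x^{k-1}_u(s_u).$$

These form a stationary process, with $0\le x^k_t\le B^k$. For $k\ge1$,

$$x^k_{t+1}=x^k_t+\alpha\big(\rho_tx^{k-1}_t(s_t)-x^k_t(s'_t)\big)\mathbf 1_{s'_t}.\tag{6}$$

Taking expectations gives $\mathbb Ex^k_t=Y^ke$. Therefore $\sum_kw_kx^k_t$ has mean $\hat c$ and is finite almost surely. By (6), it is a stationary solution of (1).

The difference $z_t$ between two solutions driven by the same transitions satisfies

$$\mathbb E[\|z_{t+1}\|_1\mid\mathcal F_t]\le\big(1-\alpha(1-\hat\gamma)\min d\big)\|z_t\|_1 .$$

So we may take $c_\infty=\sum_kw_kx^k_0$. ∎

### Proof of Theorem 1

We first show that

$$\kappa:=\min_{\|c\|_\infty=1}\mathbb E\big(\rho\,c(s)-c(s')\big)^2>0 .$$

Suppose $\rho\,c(s)=c(s')$ almost surely for some $c\ne0$. Conditioning on $s'$ gives $Yc=c$, so $c$ is a multiple of $c^*$. Then $\log\rho=\log c^*(s')-\log c^*(s)$ has mean zero under the stationary target chain. This mean is the relative entropy rate, which is positive because $\pi\ne\mu$. Hence $\kappa>0$.

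The bias obeys $b_{t+1}=b_t+\alpha\delta_t$, and $\mathbb E[\delta_t\mid\mathcal F_t]=(1-\hat\gamma)(1-\langle c_t,e\rangle)$. Thus

$$\mathbb E[b_{t+1}^2-b_t^2\mid\mathcal F_t]=2\alpha(1-\hat\gamma)b_t(1-\langle c_t,e\rangle)+\alpha^2\mathbb E[\delta_t^2\mid\mathcal F_t].\tag{7}$$

For part 1, take an integer $R\ge\max(|b_0|,\|c_0\|_\infty)$ and stop at the first time $\tau_R$ at which $|b_t|$ or $\|c_t\|_\infty$ exceeds $R$. The stopped bias has absolute value at most $(B+2)R+1$. The right side of (7) is at least $\alpha^2\kappa\|c_t\|_\infty^2$. Summing gives $\mathbb E\sum_{t<\tau_R}\|c_t\|_\infty^2<\infty$, so $c_t\to0$ almost surely on $\{\tau_R=\infty\}$. Take the union over $R$.

For part 2, we may assume $\tau>0$. At times $t<\tau$ the right side of (7) is at least

$$\alpha^2\Big(\tfrac12\kappa\varepsilon^2-(1-\hat\gamma)^2(1+BR)^2\Big)-2\alpha(1-\hat\gamma)R(1+R).$$

This is at least $\alpha^2\kappa\varepsilon^2/4$ when $1-\hat\gamma\le\alpha/C$ and $C$ is large. The same bound on the stopped bias gives $\mathbb E\tau\le4((B+2)R+1)^2/(\alpha^2\kappa\varepsilon^2)$. ∎

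### Planting a Trajectory

Let $Z_k=\langle x^k_0,e\rangle$. Then $\mathbb EZ_k=1$ and $\langle c_\infty,e\rangle=\sum_kw_kZ_k$. Call times $t_1<\dots<t_k$ a *chain* if $s_{t_{i+1}}=s'_{t_i}$ for all $i<k$. Unrolling the layers gives, for $k\ge1$ and with $t_{k+1}=0$,

$$Z_k=\sum_{\text{chains }t_1<\dots<t_k<0}d(s'_{t_k})\prod_{i=1}^kW(t_i,t_{i+1}).\tag{8}$$

We show that $Z_k$ is the likelihood ratio of a data stream in which one trajectory of $\pi$ has been hidden. Define a law $\mathbb Q_k$ as follows.

1. Draw $y_0\sim d$ and follow $\pi$ for $k$ steps, visiting $y_1,\dots,y_k$.
2. For $i=1,\dots,k$, output the $i$-th transition of this trajectory and call its time $t_i$. Then repeat the following: with probability $\alpha d(y_i)$, proceed to the next $i$; otherwise output a transition from the sampling law reweighted in proportion to $1-\alpha\mathbb I\{s'=y_i\}$.
3. Shift time so that the output ends at $-1$. Fill earlier times with independent transitions from the sampling law.

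**Lemma 2.** *Under $\mathbb Q_k$, the transitions at negative times have density $Z_k$ with respect to $\mathbb P$. The counts $N(t_i,t_{i+1})$ are independent of each other and of the trajectory, and equal $j$ with probability $\alpha(1-\alpha)^j$. Moreover,*

$$\mathbb Q_k(t_1<-T)\le\frac{kKn}{\alpha T}.\tag{9}$$

*Proof.* Fix the planted times and compare probabilities with $\mathbb P$. Each unplanted transition between $t_i$ and $t_{i+1}$ contributes a factor $1-\alpha\mathbb I\{s'=y_i\}$. The $i$-th planted transition contributes $\rho_{t_i}/d(y_{i-1})$. The initial draw contributes $d(y_0)$, and the decisions to proceed contribute $\prod_i\alpha d(y_i)$. The product is the summand of (8).

In each repetition of step 2, we proceed with probability $\alpha d(y_i)$, and output a transition into $y_i$ with probability $(1-\alpha)d(y_i)$. This gives the law of the counts. It also gives $\mathbb E[t_{i+1}-t_i\mid y_i]=1/(\alpha d(y_i))$. By (3) the law of $y_i$ is at most $Kd$, so $\mathbb E|t_1|\le kKn/\alpha$. Markov's inequality gives (9). ∎

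For any event $A$ determined by the transitions at negative times, and any set $I$ of positive integers, Lemma 2 implies

$$\mathbb E\min\Big(1,\sum_{k\in I}w_kZ_k\Big)\le\mathbb P(A)+\sup_{k\in I}\mathbb Q_k(A^c).\tag{10}$$

So the layers in $I$ collapse if one test detects the planted trajectory for all $k\in I$. We may also discard any set of layers whose total weight $\sum w_k$ tends to zero, since $\mathbb EZ_k=1$.

### Proof of Theorem 2

Let $g=(H/n)^{1/5}\to\infty$ and $T=\lceil g^2Hn\rceil$, and let $I$ consist of the integers in $[H/g,Hg]$. The layers outside $I$ have total weight $o(1)$. Set

$$\varphi_t=\frac{\rho_tc^*(s_t)}{c^*(s'_t)}\in[0,BK],\qquad A=\Big\{\sum_{t=-T}^{-1}(\varphi_t-1)\ge\frac{\mathrm{KL}\cdot H}{4g}\Big\}.$$

Since $Yc^*=c^*$, we have $\mathbb E[\varphi_t\mid s'_t]=1$. Chebyshev's inequality gives $\mathbb P(A)\le CTg^2/H^2=O(1/g)$.

Now work under $\mathbb Q_k$ with $k\in I$. By (9), all planted times lie in $[-T,0)$ with probability $1-O(1/g)$. Their contribution to the sum is

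$$\sum_{i=1}^k(\varphi_{t_i}-1)\ge\sum_{i=1}^k\log\varphi_{t_i}\ge\sum_{i=1}^k\log\rho_{t_i}-\log K .$$

By (4), $\mathbb E_{\mathbb Q_k}\prod_i\rho_{t_i}^{q-1}\le C_0r(q)^k$. A Chernoff bound with $q$ slightly below $1$ shows that the contribution is at least $k\,\mathrm{KL}/2$ with probability $1-o(1)$, uniformly over $I$.

The density in (8) depends on an unplanted transition only through its next state. Condition on the planted times, the planted transitions and all next states. The remaining terms $\varphi_t-1$ are then independent and have mean zero. By Chebyshev's inequality, their sum is at least $-\mathrm{KL}\cdot H/(4g)$ with probability $1-O(1/g)$.

Thus $\sup_{k\in I}\mathbb Q_k(A^c)\to0$, and (10) proves collapse. In a fixed problem $d$ is positive, so every coordinate of $c_\infty$ tends to zero. ∎

### Proof of Theorem 3

We need one lemma for accuracy and one for collapse. Write $\chi_q=\alpha^q/(1-(1-\alpha)^q)$, so that $\lambda(q)=\chi_qr(q)$.

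**Lemma 3.** *In a regular, diffuse family, fix $q\in(1,2]$ and let $U_k=\sum_{j=0}^k\sum_{i=0}^j\lambda(q)^i$. If $n^{1-q}U_k\to0$, then*

$$\max_{j\le k}\ \sup_{|f|\le1}\mathbb E\big|\langle x^j_0-Y^je,f\rangle\big|^q=O(n^{1-q}U_k).$$

*Proof.* Let $M_j=\sum_yd(y)\mathbb E[x^j_0(y)^q]$ and $z=\max_{j\le k}\mathbb EZ_j^q$. Both are finite, and $z\ge1$. We bound each in terms of the other.

*Step 1: entries.* Let $u_j$ be the row vector with $u_j(y)=d(y)\mathbb E[x^j_0(y)^q]$. By (6) and stationarity,

$$u_j(y)=\mathbb E\Big[\mathbb I\{s'_0=y\}\big((1-\alpha)x^j_0(y)+\alpha\rho_0x^{j-1}_0(s_0)\big)^q\Big].$$

For $a,b\ge0$ we have $(a+b)^q\le a^q+b^q+2(ab)^{q/2}$, because $t\mapsto t^{q/2}$ is subadditive. It follows that $u_j\le\chi_qu_{j-1}P_q+v_j$, where $v_j\ge0$ and

$$\|v_j\|_1\le C\,\mathbb E\big(\rho_0x^{j-1}_0(s_0)x^j_0(s'_0)\big)^{q/2}\le C\,\mathbb E(Z_{j-1}Z_j)^{q/2}\le Cz .$$

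The middle step uses Jensen's inequality given $\mathcal F_0$, and $P(s,s')\le C_0d(s')$. Iterating from $u_0=d^\top$ and applying (4) gives

$$\sum_{j=0}^kM_j\le CzU_k.\tag{11}$$

*Step 2: averages.* Fix $1\le l\le k$. Consider a particle on pairs $(j,y)$ with $1\le j\le l$. At each step, with probability $\alpha d(y)$, it moves to $(j+1,y')$ with $y'\sim P(y,\cdot)$; otherwise it stays. It is killed on leaving layer $l$. Let $R$ be its substochastic transition matrix.

Stack the errors $x^j_t-Y^je$ for $1\le j\le l$ into a vector $E_t$, and set $\delta^j_t=\alpha(\rho_tx^{j-1}_t(s_t)-x^j_t(s'_t))$. By (6),

$$E_{t+1}=R^\top E_t+\xi_t,$$

where the $j$-th block of $\xi_t$ is $\delta^j_t\mathbf 1_{s'_t}$ minus its mean given $\mathcal F_t$. Let $g_f(j,y)=\mathbb I\{j=l\}d(y)f(y)$. Since $E_t$ is bounded and $R^u\to0$,

$$\langle x^l_0-Y^le,f\rangle=\sum_{u\ge0}(R^ug_f)^\top\xi_{-u-1}.$$

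We have $|R^ug_f|\le G_u:=R^ug_e$, and $G_u$ satisfies

$$\sum_uG_u(j,y)=\frac1\alpha,\qquad\sum_jG_u(j,y)\le\max d\le\frac{C_0}n.$$

The identity holds because $\alpha G_u(j,y)$ is the probability of being killed at step $u+1$. The inequality holds because $G_u(j,y)$ is the expectation of $d$ at the particle's position after $u$ steps, on the event that it has made exactly $l-j$ moves. These events are disjoint for different $j$.

By Jensen's inequality,

$$\Big(\sum_jG_u(j,s'_t)|\delta^j_t|\Big)^q\le Cn^{1-q}\sum_jG_u(j,s'_t)|\delta^j_t|^q .$$

Martingale differences $X_i$ satisfy $\mathbb E|\sum X_i|^q\le2\sum\mathbb E|X_i|^q$ for $1\le q\le2$ (von Bahr and Esseen 1965). Centering increases a $q$-th moment by at most a factor $2^q$. Also $\mathbb E|\delta^j_t|^q\le B^{q-1}M_{j-1}+M_j$. Summing over $u$ with the help of stationarity gives

$$\mathbb E\big|\langle x^l_0-Y^le,f\rangle\big|^q\le Cn^{1-q}\sum_{j=0}^kM_j.\tag{12}$$

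*Step 3.* Taking $f=e$ in (12) and using (11) gives $z\le2+Cn^{1-q}U_kz$. Hence $z\le4$ eventually. The lemma follows from (11) and (12). ∎

A chain $u_1<\dots<u_{m+1}$ has $m$ *links*, and its *weight* is $\prod_{i\le m}W(u_i,u_{i+1})$. Let $A(T,m,w)$ be the event that some chain in $[-T,0)$ with $m$ links has weight at least $w$.

**Lemma 4.** *In a regular family, let $p\in[1,2]$ satisfy $\lambda(p)=1$, and put $a=\lambda'(p)$. Then*

$$\mathbb P(A(T,m,w))\le C_0Tw^{-p}.$$

*Under $\mathbb Q_k$, let $X$ be the log weight of $m$ consecutive planted links, and condition on the planted trajectory and counts that precede them. For fixed $\eta>0$, the following hold as $m\to\infty$, uniformly over the family and the conditioning.*

- *If $p=1$, then $X\ge(a-\eta)m$ with probability $1-o(1)$.*
- *If $p>1$, then $X\ge(a-\eta)m$ with probability at least $\exp(-(p-1)(a+\eta)m)/(2C_0)$.*

*Proof.* Fix $u_1$ and sum the $p$-th powers of the weights of all chains with $m$ links starting there. Given $s'_{u_i}=y$, summing over the gap before $u_{i+1}$ contributes, in expectation,

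$$\sum_{j\ge0}\big[1-(1-(1-\alpha)^p)d(y)\big]^jd(y)=\frac1{1-(1-\alpha)^p}.$$

The expected sum is therefore $\chi_p^m\,d^\top P_p^me\le C_0$. Markov's inequality and a union bound over $u_1$ prove the first claim.

If the planted links start at state $y$, Lemma 2 gives

$$\mathbb E\exp((q-1)X)=\chi_q^m(P_q^me)(y),$$

which is within a factor $C_0$ of $\lambda(q)^m$. Let $\mathbb Q'$ be the conditional law tilted in proportion to $\exp((p-1)X)$. Then $\mathbb E_{\mathbb Q'}\exp(tX)\le C_0^2\lambda(p+t)^m$ for small $|t|$. Chernoff bounds give $\mathbb Q'(|X-am|\le\eta m)\to1$ uniformly.

For $p=1$ there is no tilt, and we are done. For $p>1$, on this event the density of the original law with respect to $\mathbb Q'$ is at least $\exp(-(p-1)(a+\eta)m)/C_0$. ∎

We now treat the three phases. Note first that, for every $k$ and every $|f|\le1$,

$$\mathbb E|\langle c_\infty-\hat c,f\rangle|\le\max_{j\le k}\mathbb E|\langle x^j_0-Y^je,f\rangle|+2\exp(-k/H).\tag{13}$$

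In parts 2 and 3 we take $T=\lceil nH\log n\rceil$. The layers $k>H\sqrt{\log n}$ have total weight $o(1)$. For all other layers, (9) gives $\mathbb Q_k(t_1<-T)=o(1)$ uniformly.

**Part 1.** Here $\lambda(2)<1$, so $U_k=O(k)$ for $q=2$. If $H/n\to0$, apply Lemma 3 and (13) with $k=\lceil\sqrt{Hn}\rceil$. Collapse follows from Theorem 2.

**Part 2.** Strict convexity of $\log\lambda$ gives $\lambda<1$ on $(1,p)$ and $a=\lambda'(p)>0$. If $H\le n^{p-1-\varepsilon}$, apply Lemma 3 and (13) with $k=\lceil H\log n\rceil$ and any $q\in(1,p)$ greater than $p-\varepsilon/2$.

Suppose instead that $H\ge n^{p-1+\varepsilon}$. For a small fixed $\eta\in(0,a)$, put

$$w=T^{1/p+\eta},\qquad m=\Big\lceil\frac{\log w}{a-\eta}\Big\rceil.$$

Lemma 4 gives $\mathbb P(A(T,m,w))\to0$. It also shows that a block of $m$ planted links has weight at least $w$ with conditional probability at least $T^{-(p-1)/p-O(\eta)}$. Now

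$$T\le H^{\frac{p+\varepsilon}{p-1+\varepsilon}+o(1)}\qquad\text{and}\qquad\frac{p-1}{p}\cdot\frac{p+\varepsilon}{p-1+\varepsilon}<1 .$$

For small enough $\eta$, the conditional probability is therefore eventually at least $H^{-\theta}$ for some $\theta<1$.

Let $I$ consist of the integers in $[H/\log n,\,H\sqrt{\log n}]$. For $k\in I$ the planted chain contains at least $H^{1-o(1)}$ disjoint blocks, so one of them has weight at least $w$ with probability $1-o(1)$. Hence $\sup_{k\in I}\mathbb Q_k(A^c)\to0$. The layers outside $I$ have total weight $o(1)$, and (10) proves collapse.

**Part 3.** Fix $\varepsilon\in(0,\frac12)$ and put $m=\lceil(1+\varepsilon)(\log T)/\Delta\rceil$. We split the layers into three groups.

*Layers $k\le(1-\varepsilon)L$.* Choose $q\in(1,2]$ with $\log\lambda(q)\le(1+\varepsilon)(q-1)\Delta$. Then

$$n^{1-q}U_k\le(L+1)^2n^{-(q-1)\varepsilon^2}\to0 .$$

By Lemma 3, the contribution of these layers to $\langle c_\infty,f\rangle$ differs from its mean by $o(1)$ in $L^1$.

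*Layers $k>m$.* Apply Lemma 4 with $p=1$, $a=\Delta$ and $w=T^{1+\varepsilon/2}$. We get $\mathbb P(A(T,m,w))\to0$, while the first $m$ planted links have weight at least $w$ with probability $1-o(1)$. By (10), applied to $m<k\le H\sqrt{\log n}$, these layers contribute $o(1)$ in probability.

*The remaining layers.* There are at most $2\varepsilon L+O(\log H+\log\log n)$ of them. Each has weight at most $H^{-1}\exp(-L/(2H))\le1/\max(H,L)$. Their total weight is at most $2\varepsilon+o(1)$.

Letting $\varepsilon\to0$ completes the proof. ∎

### Proof of Theorem 4

At $\hat\gamma=1$ the update is linear, so we may study the iterates $c_t$ without rescaling. Put $S_t=\sum_sc_t(s)$ and $\nu_t=c_t/S_t$. We show that $S_t$ decays quickly, and that this forces $\nu_t$ to be concentrated.

Since $\lambda'(1)>0$, there is a $q\in(\frac12,1)$ with $\lambda(q)<1$. Choose $\bar r>r(q)$ such that $\sigma:=1-(1-\alpha)^q-\alpha^q\bar r>0$. By (4), the vector $v=\sum_k\bar r^{-k}P_q^ke$ is finite, with $v\ge e$ and $P_qv\le\bar rv$.

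Let $V_t=\sum_sv(s)c_t(s)^q$. Subadditivity of $t\mapsto t^q$ gives

$$\mathbb E[V_{t+1}-V_t\mid\mathcal F_t]\le\sum_sd(s)c_t(s)^q\big[\alpha^q(P_qv)(s)-(1-(1-\alpha)^q)v(s)\big]\le-\sigma(\min d)V_t .$$

Since $S_T^q\le V_T$, Jensen's inequality yields

$$q\,\mathbb E\log S_T\le\log V_0-\sigma T\min d.\tag{14}$$

On the other hand, $S_{t+1}/S_t=1+u_t$, where $u_t=\alpha(\rho_t\nu_t(s_t)-\nu_t(s'_t))\ge-\alpha$. Given $\mathcal F_t$, this variable has mean zero and second moment at most $(B+1)(\max d)\sum_s\nu_t(s)^2$. For $u\ge-\alpha$ we have $\log(1+u)\ge u-u^2/(1-\alpha)$. Therefore

$$\mathbb E\log S_T\ge\log n-C(\max d)\sum_{t<T}\mathbb E\max_s\nu_t(s).$$

Comparing with (14) shows that the lower limit of the time average of $\mathbb E\max_s\nu_t(s)$ is at least a positive constant. Finally, the rescaled priority $d(s)c_t(s)/\langle c_t,e\rangle$ is at least $\nu_t(s)\min d/\max d$. ∎

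### Proof of Theorem 5

Nonnegativity follows from $\alpha B\le1$. Let $m_t=\mathbb Ec_t$, $\beta=1-\hat\gamma$ and $R=I-\alpha D+\alpha\hat\gamma DP$. By (2),

$$m_{t+1}=R^\top m_t+\alpha\beta d .$$

This map is monotone, and it sends $c^*/\min c^*$ to a vector that is no larger. Hence $m_t\le c^*/\min c^*\le Ke$.

Put $\kappa=4\alpha BK$. We prove by induction that $\operatorname{Var}(f^\top c_t)\le\kappa\,m_t^\top f^2$ for every $f$, where $f^2$ is the entrywise square. This is trivial at $t=0$. If it holds at $t$, then in particular $\mathbb E[c_t(s)^2]\le(K+\kappa)m_t(s)$.

Define $\Phi(s)=\sum_yP(s,y)(\hat\gamma f(y)-f(s))^2$. The law of total variance, together with $\rho^2\le B\rho$, gives

$$\operatorname{Var}(f^\top c_{t+1})\le\kappa\,m_t^\top(Rf)^2+2\alpha^2B(K+\kappa)\langle m_t,\Phi\rangle+2\alpha^2\beta^2d^\top f^2.\tag{15}$$

The same quantity $\Phi$ measures how much variance the expected update removes. Let $U$ equal $f(s)$ with probability $1-\alpha d(s)$, and otherwise equal $\hat\gamma f(y)$ with $y\sim P(s,\cdot)$. Then $\mathbb EU=(Rf)(s)$, $\mathbb EU^2\le(Rf^2)(s)$, and $\operatorname{Var}U\ge\alpha d(s)(1-\alpha d(s))\Phi(s)$. So

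$$(Rf)(s)^2\le(Rf^2)(s)-\alpha(1-\alpha)d(s)\Phi(s).$$

Substitute this into (15), and use $m_t^\top Rf^2=m_{t+1}^\top f^2-\alpha\beta d^\top f^2$:

$$\operatorname{Var}(f^\top c_{t+1})\le\kappa\,m_{t+1}^\top f^2+\alpha\big[2\alpha B(K+\kappa)-(1-\alpha)\kappa\big]\langle m_t,\Phi\rangle+\alpha\beta\big[2\alpha\beta-\kappa\big]d^\top f^2 .$$

Both brackets are nonpositive, because $2\alpha B(K+\kappa)\le\frac56\kappa\le(1-\alpha)\kappa$ and $\kappa\ge4\alpha$. This completes the induction. The second claim follows from $m_t\le Ke$. ∎

### Proof of Theorem 6

**Part 1.** The map (2) contracts the norm $\|x/c^*\|_\infty$ by a factor $1-\alpha(\min d)/H$. By (3), $|e-\hat c|\le c^*/\min c^*$. Hence

$$\|\mathbb Ec_T-\hat c\|_\infty\le K\exp(-\alpha T\min d/H)\le\varepsilon/2 .$$

Theorem 5 bounds the variance by $\varepsilon^2/2$.

**Part 2.** The states are pairs $(i,z)$ with $1\le i\le n/2$ and $z=\pm1$. The actions are $a=\pm1$, the policy $\mu$ is uniform, and $\pi$ always selects $+1$. Fix $\theta\in(0,\frac12]$ and signs $\sigma_i$. A transition does one of three things.

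- With probability $1/(2H)$, it jumps to a uniformly random state.
- With probability $1/(2H)$, it redraws $z$ with mean $a\sigma_i\theta$.
- Otherwise it stays in place.

Then $d$ is uniform and $B=2$. Solving the balance equations gives

$$c^*(i,z)=1+\frac{z\sigma_i\theta}{2},\qquad\hat c(i,z)=1+z\sigma_i\zeta,\qquad\zeta=\frac{\hat\gamma\theta}{2(1+\hat\gamma)}\ge\frac\theta6 .$$

In particular $K\le2$.

By convexity of relative entropy, the laws of one sample under two sign vectors that differ in one place have relative entropy at most

$$\frac2n\cdot\frac1{2H}\cdot\theta\log\frac{1+\theta}{1-\theta}\le\frac{4\theta^2}{nH}.$$

Suppose $T\le nH/(8\theta^2)$ and draw the signs uniformly. By Pinsker's inequality, any guess of $\sigma_i$ is wrong with probability at least $1/4$. Guess the sign of $c_T(i,1)-c_T(i,-1)$. When this guess is wrong, the mean squared error over pair $i$ is at least $\zeta^2$. The risk is therefore at least $\theta^2/144$. Taking $\theta=13\varepsilon$ proves the claim.

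**Part 3.** Use the same problem with $\theta=\frac12$ and all $\sigma_i=1$, so that $\|e-\hat c\|_d\ge1/12$. We can write $P=\hat\gamma I+J/H$, where $J$ is stochastic and has column sums at most $2$. Hence $\|J\|_2\le2$ and $\|I-\hat\gamma Y\|_2\le4/H$.

The linear part of the expected update is $A_t=I-(\alpha_t/n)(I-\hat\gamma Y)$. Its smallest singular value is at least $1-u_t$, where $u_t=4\alpha_t/(nH)\le\frac14$.

If $\sum_{t<T}u_t\le\frac14$, the bias at time $T$ is at least $\frac34\cdot\frac1{12}>\varepsilon$. Otherwise there is a final interval of times $\mathcal T$ with $\sum_{t\in\mathcal T}u_t\in(\frac14,\frac12]$. Every product of consecutive matrices $A_t$ within $\mathcal T$ has smallest singular value at least $\frac12$.

Let $\xi_t=c_{t+1}-\mathbb E[c_{t+1}\mid\mathcal F_t]$. Given $s_t$, the event $s'_t=s_t$ has probability at least $\frac12$ under either action. Given also this event, each action has probability at least $\frac13$, so $\rho_t$ has conditional variance at least $\frac89$. Since $\hat\gamma\ge\frac12$ and $\mathbb E\langle c_t,e\rangle=1$,

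$$\mathbb E\|\xi_t\|_2^2\ge\frac{\alpha_t^2}{9}\,\mathbb E\|c_t\|_d^2\ge\frac{\alpha_t^2}{9}.$$

The terms of $c_T-\mathbb Ec_T=\sum_tA_{T-1}\cdots A_{t+1}\xi_t$ are orthogonal in $L^2$. By the Cauchy–Schwarz inequality,

$$\mathbb E\|c_T-\mathbb Ec_T\|_d^2\ge\frac1{36n}\sum_{t\in\mathcal T}\alpha_t^2\ge\frac1{36nT}\Big(\frac{nH}{16}\Big)^2 .$$

This is at most $\varepsilon^2$ only if $T\ge nH^2/(9216\,\varepsilon^2)$. ∎
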